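\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[body={6.5in,8.5in}]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ac}{\mathtt{ac}}
\newcommand{\Pte}{P_{\mathrm{te}}}
\newcommand{\Pkc}{P_{\mathrm{kc}}}
\newcommand{\eps}{\epsilon_{n,m}}
\newcommand{\Mall}{\mathcal{M}^{\mathrm{all}}_{n,m}}

\title{An Optimal Estimation Error Bound for Learning with Augmented Classes under Every Loss Function}
\author{Claude}
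\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{learning with augmented classes} (LAC), a classifier is trained from labeled data of known classes and from unlabeled test data that also contain unseen classes. The \emph{unbiased risk estimator} (URE) of Shu et al.\ can be written down for any loss, but its estimation error bound needs the loss to be Lipschitz and bounded. We remove both conditions. For every nonnegative loss we define a concave function $\Psi$, and we give a method whose estimation error is $O(\Psi(r))$ on models of Rademacher complexity $r$. For every loss, we prove that no learner has a bound in terms of $r$ that is smaller by more than an absolute constant. For Lipschitz bounded losses we recover the earlier rate with smaller constants. We also identify which differentiable, convex, symmetric losses keep the rate $n^{-1/2}+m^{-1/2}$ with $n$ labeled and $m$ unlabeled examples. For the exponential loss, and for the log loss on probability outputs, the minimax rate is $n^{-1/4}+m^{-1/4}$.
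\end{abstract}

\section{Introduction}
A classifier deployed in an open environment may meet classes that were absent from its labeled data. \emph{Learning with augmented classes} (LAC) \cite{da} asks it to recognize such instances while still separating the known classes.

Unlabeled test data make this possible. Zhang et al.\ \cite{zhang} used them to construct an \emph{unbiased risk estimator} (URE) for one-versus-rest (OVR) losses. Shu et al.\ \cite{shu} extended the URE to arbitrary losses and bounded the estimation error of its minimizer. Their bound, however, covers only losses that are Lipschitz and bounded on the range of the model. The bound of \cite{zhang} and the later bound of Hu et al.\ \cite{hu} have the same two conditions. On unbounded scores these conditions exclude the cross entropy, square and exponential losses. On bounded scores the resulting constants can be exponential in the size of the scores.

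This paper determines what can be guaranteed when the loss is arbitrary. Its contributions are the following.
\begin{itemize}
\item We prove an estimation error bound for \emph{every} nonnegative loss, with no continuity, boundedness or convexity condition (Theorem~\ref{thm:upper}). The loss enters through a single function $\Psi$. The method minimizes the URE of a Lipschitz minorant of the loss and then post-processes the scores.
\item We prove that, for \emph{every} loss, $\Psi$ is the best possible bound in terms of Rademacher complexity, up to an absolute constant (Theorem~\ref{thm:lower}).
\item For differentiable, convex, symmetric losses, we show that the parametric rate is attainable exactly when the gradients at Bayes-optimal scores are bounded (Theorem~\ref{thm:convex}). We find the exact slower rates of the log loss and the power losses (Theorem~\ref{thm:rates}).
\item We show that post-processing is necessary: no method that returns a member of the model has the same guarantee (Proposition~\ref{prop:proper}).
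\end{itemize}

\section{Preliminaries}
We begin with the setting and the bound to be improved.

\paragraph{Learning with augmented classes.}
Let $\cY=\{1,\ldots,k,\ac\}$ and $K=k+1$. The distribution $\Pkc$ has labels in $\{1,\ldots,k\}$, and $P_{\mathrm{ac}}$ has label $\ac$. An \emph{instance} is a test distribution on $\cX\times\cY$ obeying the class shift condition \cite{zhang}
\[
\Pte=\theta\Pkc+(1-\theta)P_{\mathrm{ac}},
\]
where $\theta\in(0,1)$ is known. The learner receives $n$ labeled examples $(x_i,y_i)$ from $\Pkc$ and $m$ unlabeled examples $x'_j$ from $\Pte$, all independent.

Scores lie in a nonempty Borel set $\cZ\subseteq\mathbb{R}^K$ with the Euclidean norm, and $e_y$ denotes a coordinate vector. A \emph{loss} is any Borel function $\cL:\cZ\times\cY\to[0,\infty)$. A \emph{model} $\cF$ is a class of measurable maps $\cX\to\cZ$, and $\cF_y$ is the class of their $y$-th coordinates. A predictor $h$ may output a distribution $Q$ on $\cZ$, in which case $\cL(Q,y)=\E_{u\sim Q}\cL(u,y)$. Its risk and estimation error are
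\[
R(h)=\E_{\Pte}\cL(h(x),y),\qquad \cE(h)=R(h)-\inf_{f\in\cF}R(f).
\]
We assume that this infimum is finite and make the usual measurability assumptions on suprema over $\cF$. Minimizers of training objectives are written as if they exist. Approximate minimizers add an arbitrarily small amount to the tolerance $\eta$ below.

\paragraph{Rademacher complexity.}
For a real-valued class $\cG$, independent $\zeta_i\sim P$ and independent uniform signs $\sigma_i$, let
\[
\fR_N(\cG;P)=\E\sup_{g\in\cG}\frac1N\sum_{i=1}^N\sigma_i(g-g_0)(\zeta_i),
\]
where $g_0\in\cG$ is arbitrary. Subtracting $g_0$ makes the expectation well defined, and does not change it for integrable classes. For the vector-valued model we use
\[
\fC_N(P)=\sup_\phi\ \fR_N\big(\{(x,y)\mapsto\phi(f(x),y):f\in\cF\};P\big),\qquad
\fC_{n,m}=2\theta\,\fC_n(\Pkc)+\fC_m(\Pte),
\]
where $\phi$ ranges over functions that are $1$-Lipschitz in the score. We have
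\begin{equation}\label{eq:maurer}
\max_y\fR_N(\cF_y;P)\le\fC_N(P)\le\sqrt2\sum_y\fR_N(\cF_y;P).
\end{equation}
The first inequality takes $\phi$ to be a coordinate, and the second is the vector contraction inequality \cite{maurer}.

\paragraph{The known bound for the URE.}
The URE of \cite{shu} is
\begin{equation}\label{eq:ure}
\widehat R(f)=\frac\theta n\sum_{i=1}^n\big(\cL(f(x_i),y_i)-\cL(f(x_i),\ac)\big)+\frac1m\sum_{j=1}^m\cL(f(x_j'),\ac).
\end{equation}
The assumption on the model is
\begin{equation}\label{eq:A}
\fR_N(\cF_y;P)\le C_\cF/\sqrt N\qquad\text{for all }y,\text{ all }N,\text{ and }P\in\{\Pkc,\Pte\}.
\end{equation}
It is stated in \cite{shu} for $\Pte$ and is also used for $\Pkc$ in the proof there. Put $\eps=2\theta/\sqrt n+1/\sqrt m$, so that \eqref{eq:A} gives $\fC_{n,m}\le\sqrt2KC_\cF\,\eps$. Suppose the loss is $\rho_0$-Lipschitz, and is at most $C_\cL$ on the range of $\cF$. Theorem~2 of \cite{shu} states that, with probability at least $1-\delta$, the minimizer of \eqref{eq:ure} has estimation error at most
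\begin{equation}\label{eq:old}
\Big(4\sqrt2\,\rho_0KC_\cF+C_\cL\sqrt{2\log(4/\delta)}\Big)\eps .
\end{equation}

\section{The Proposed Method}
We first reduce an arbitrary loss to a Lipschitz one. We then bound the error of the resulting method and show that the bound is optimal.

\subsection{An Envelope Risk Estimator}
For a probability vector $p$ on $\cY$, let $H(p)=\inf_{u\in\cZ}\sum_yp_y\cL(u,y)$ be the Bayes risk. The next definition measures how far one could beat $H$ by moving a score slightly \emph{after} seeing the label.

\begin{definition}[Gain modulus]
A \emph{configuration} consists of a probability vector $p$ on $\cY$, a score $z\in\cZ$, and a score $z^y\in\cZ$ for each label $y$. Its gain and cost are
\[
G=H(p)-\sum_yp_y\cL(z^y,y),\qquad T=\sum_yp_y\|z^y-z\|.
\]
The \emph{gain modulus} of the loss is
\[
\Psi(r)=\sup\{\E G:\ \E T\le r,\ \E p_\ac=1-\theta\},
\]
where the supremum is over random configurations taking finitely many values. We write $\Psi_D(r)$ when all moves are also required to satisfy $\|z^y-z\|\le D$.
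\end{definition}

The function $\Psi$ depends only on $\cL$ and $\theta$. It is finite, nonnegative, nondecreasing and concave (Appendix~\ref{app:transfer}), so $\Psi(cr)\le c\Psi(r)$ for $c\ge1$. Also $\Psi_D(r)\uparrow\Psi(r)$ as $D\to\infty$.

For $\rho\ge0$, the Pasch--Hausdorff envelope \cite{rw} of the loss is
\[
\cL_\rho(z,y)=\inf_{u\in\cZ}\big(\cL(u,y)+\rho\|u-z\|\big).
\]
It is $\rho$-Lipschitz and satisfies $0\le\cL_\rho\le\cL$. Let $R_\rho$, $\cE_\rho$ and $\widehat R_\rho$ be the risk, estimation error and URE for this loss. The envelope underestimates the risk, and the following theorem converts that underestimate into a risk that is actually achieved.

\begin{theo}\label{thm:transfer}
For every loss and all $r,\eta>0$, there are $\rho\ge0$ and a Borel map $Q$ from $\cZ$ to finitely supported distributions on $\cZ$, both depending only on $(\cL,\theta,r,\eta)$, such that
\begin{equation}\label{eq:transfer}
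\cE(Q\circ f)\le\Psi(r)+\eta+\big(\cE_\rho(f)-\rho r\big)
\end{equation}
for every instance, every model $\cF$ and every $f\in\cF$. If $\cZ$ and each $\cL(\cdot,y)$ are convex, then $Q$ can be deterministic.
\end{theo}

Appendix~\ref{app:transfer} contains the proof. The \emph{envelope method with radius $r$} takes this pair $(\rho,Q)$, finds a minimizer $\widehat f$ of $\widehat R_\rho$ over $\cF$, and returns $\widehat h=Q\circ\widehat f$.

For high confidence with unbounded losses we use a \emph{median-of-means version}. Fix $f_0\in\cF$ and let $B$ be the smallest odd integer that is at least $8\log(4/\delta)$. From each summand of $\widehat R_\rho(f)$, subtract the corresponding summand for $f_0$. Then replace each of the two sample averages by the median of its averages over $B$ disjoint blocks of size $\lfloor N/B\rfloor$, where $N$ is the size of that sample. If $N<B$, use $0$ in place of the median.

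\subsection{Theoretical Analysis}
\begin{theo}\label{thm:upper}
Let $\cL$ be any loss, and let $r,\eta>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose $\fC_{n,m}\le r$. The envelope method with radius $2r$ satisfies $\E\,\cE(\widehat h)\le\Psi(2r)+\eta$. With radius $4r$, it satisfies $\cE(\widehat h)\le\Psi(4r)+\eta$ with probability at least $1/2$.
\item[(b)] Suppose \eqref{eq:A} holds with $C_\cF>0$. With probability at least $1-\delta$, the median-of-means version with radius $r_\delta$ satisfies
\[
\cE(\widehat h)\le\Psi(r_\delta)+\eta,\qquad r_\delta=260\,C_\cF\Big(K+\sqrt{K\log(4/\delta)}\Big)\eps.
\]
\item[(c)] Suppose $\fC_{n,m}\le r$ and $\cL\le C_\cL$ on the range of $\cF$. With probability at least $1-\delta$, the envelope method with radius $2r$ satisfies
\[
\cE(\widehat h)\le\Psi(2r)+C_\cL\sqrt{2\log(1/\delta)}\,\eps+\eta.
\]
\end{enumerate}
\end{theo}

See Appendix~\ref{app:upper} for the proof. Part (b) keeps the model assumption of \cite{shu} and drops both assumptions on the loss. Part (c) shows that this generality costs nothing in the earlier setting. A $\rho_0$-Lipschitz loss has $\Psi(r)\le\rho_0r$ by Proposition~\ref{prop:values}, so under the hypotheses of \eqref{eq:old} our bound is at most
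\[
\Big(2\sqrt2\,\rho_0KC_\cF+C_\cL\sqrt{2\log(1/\delta)}\Big)\eps+\eta .
\]

\subsection{Optimality for Every Loss}
Let $\cM_{n,m}(r)$ be the infimum of all $t$ with the following property: for every $\cX$ and $\cF$, some learner achieves $\cE(\widehat h)\le t$ with probability at least $1/2$ on every instance with $\fC_{n,m}\le r$. The learner may be randomized, may know $(\cF,\cL,\theta,r)$, and may return any randomized predictor.

\begin{theo}\label{thm:lower}
Let $N_1=m+n/\theta$ and $\kappa=3+2\theta m/n+n/(\theta m)$. For every loss, all $n,m\ge1$ and all $r>0$,
\[
\Psi_{N_1r}(r)\le\cM_{n,m}(84\kappa r),\qquad\cM_{n,m}(r)\le\Psi(4r).
\]
Consequently,
\begin{equation}\label{eq:char}
\frac1{505}\Psi(r)\le\sup_{n,m}\cM_{n,m}(r)\le4\Psi(r).
\end{equation}
\end{theo}

The constants in \eqref{eq:char} do not depend on the loss, $k$, $\theta$ or $r$. At given sample sizes, the two bounds match up to constants when $n\asymp\theta m$ and $\Psi_{N_1r}(r)\asymp\Psi(r)$. The latter holds, for example, when $N_1r\ge\operatorname{diam}\cZ$.

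The proof, in Appendix~\ref{app:lower}, places each class on the graph of a random polynomial over a large finite field. The degrees are high enough that the sample does not reveal the graphs. They are also low enough that no member of the model can make many large moves on the sample.

\subsection{Handling Class Prior Shift}
The generalized class shift condition \cite{zhang,shu} reads $\Pte=\sum_{i=1}^k\theta^i_{\mathrm{te}}P_i+(1-\theta)P_{\mathrm{ac}}$, where $P_i$ is the distribution of class $i$ and $\theta=\sum_i\theta^i_{\mathrm{te}}$. Suppose these priors are known and $n_i\ge1$ examples are drawn from each $P_i$. Replace the first term of $\widehat R_\rho$ by the sum of the class averages with weights $\theta^i_{\mathrm{te}}$. Theorem~\ref{thm:transfer} uses only that $\ac$ has probability $1-\theta$. Symmetrizing each class average separately therefore gives Theorem~\ref{thm:upper}(a), with $\fC_{n,m}$ replaced by $2\sum_i\theta^i_{\mathrm{te}}\fC_{n_i}(P_i)+\fC_m(\Pte)$.

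\section{Rates for Specific Losses}
We now evaluate the bound and prove lower bounds that hold for every ratio of $n$ to $m$. The proofs are in Appendices~\ref{app:props} and~\ref{app:rates}.

\subsection{Bounds on the Gain Modulus}
\begin{prop}\label{prop:values}
\begin{enumerate}
\item[(a)] If $|\cL(z,y)-\cL(z',y)|\le\omega(\|z-z'\|)$ for a concave nondecreasing $\omega$, then $\Psi\le\omega$.
\item[(b)] If $\cL(z,y)=A(z)-z_y$ for some function $A$, then $\Psi(r)\le\sqrt2\,r$.
\item[(c)] If $\cZ=\mathbb{R}^K$ and each $\cL(\cdot,y)$ is convex, then $\Psi(r)\to0$ as $r\to0$.
\end{enumerate}
\end{prop}

Part (b) covers the softmax cross entropy. It also covers every OVR loss $\psi(z_y)+\sum_{j\ne y}\psi(-z_j)$ with $\psi(t)-\psi(-t)=-t$, which is the condition used in \cite{zhang}, however fast $\psi$ grows. By part (c), every convex loss admits a deterministic method that is uniformly consistent under \eqref{eq:A} alone.

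\subsection{Minimax Rates}
For $C>0$, define $\Mall(C)$ in the same way as $\cM_{n,m}(r)$, but over instances with $\fC_N(P)\le C/\sqrt N$ for \emph{all} $N$ and $P\in\{\Pkc,\Pte\}$. By \eqref{eq:maurer}, this condition implies \eqref{eq:A} with $C_\cF=C$, and it follows from \eqref{eq:A} with $C=\sqrt2KC_\cF$. Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:allupper}
\Mall(C)\le\Psi(4C\eps).
\end{equation}
Call a loss \emph{symmetric} if it is unchanged when labels and score coordinates are permuted together. Write $\lambda=\min(\theta,1-\theta)$.

\begin{theo}\label{thm:convex}
Let $\cL$ be convex, differentiable and symmetric on $\cZ=\mathbb{R}^K$. Suppose $H(p)$ is attained whenever all entries of $p$ are positive. Let $\rho^\star\in[0,\infty]$ be the supremum of $\|\nabla\cL(u,y)\|$ over all labels $y$ and all scores $u$ attaining $H(p)$ for such a $p$. Then
\[
\Mall(C)\le4\rho^\star C\eps\quad\text{for all }n,m,\qquad
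\liminf_{n,m\to\infty}\frac{\Mall(C)}{C\eps}\ge\frac{\sqrt\lambda}{5}\rho^\star .
\]
In particular, the rate $O(\eps)$ is attainable if and only if $\rho^\star<\infty$.
\end{theo}

Thus $\rho^\star$ takes the place of the global Lipschitz constant. Consider the cross entropy, or an OVR loss with $\psi(t)$ equal to $\log(1+e^{-t})$, $(1-t)^2/4$ or $(1-t)_+^2/4$. In each case the gradient at an optimal score is $p-e_y$, so $\rho^\star=\sqrt2$. All four losses are unbounded, and the last two are not Lipschitz.

\begin{theo}\label{thm:rates}
Fix $k$, $\theta$ and $C$, and let $n,m\to\infty$ at any relative speed.
\begin{enumerate}
\item[(a)] For the log loss $\cL(z,y)=-\log z_y$ on the set $\cZ$ of positive probability vectors, $\Mall(C)\asymp\eps^{1/2}$.
\item[(b)] For the power loss $\cL(z,y)=\big(\sum_je^{z_j-z_y}\big)^a-1$ on $\mathbb{R}^K$, with $a>0$ fixed, $\Mall(C)\asymp\eps^{1/(1+a)}$.
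\end{enumerate}
\end{theo}

The case $a=1$ is the multi-class exponential loss. As $a$ varies, every exponent of the sample size in $(0,1/2)$ occurs for a smooth convex loss. An unbiased risk estimator therefore does not by itself secure the parametric rate.

\subsection{Necessity of Post-Processing}
\begin{prop}\label{prop:proper}
For the exponential loss and any $n,m$, there are a two-element model and two instances, satisfying \eqref{eq:A} with $C_\cF=1$, with the following properties. Both members of the model have risk at most $4k$ on both instances. Every learner that returns a member of the model has expected estimation error at least $k$ on one of the instances.
\end{prop}

This applies to minimization of \eqref{eq:ure}, with or without the risk penalty of \cite{shu} or the non-negative correction of \cite{kiryo}. On the same instances the envelope method has error $O(\eps^{1/2})$.

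\section{Related Work}
Three lines of research are close to these results.

\paragraph{Augmented classes and positive-unlabeled learning.}
The closest work is \cite{shu}, and we apply its risk identity unchanged to the envelope loss. That identity builds on \cite{zhang} and on unbiased positive-unlabeled learning \cite{duplessis}, which is the case $k=1$. Hu et al.\ \cite{hu} treat partial labels with Lipschitz bounded losses. Mansouri and Ben-David \cite{mansouri} give nearly matching sample complexity bounds for positive-unlabeled learning of VC classes under the zero-one loss.

\paragraph{Envelopes and improper prediction.}
The duality between Lipschitz envelopes and transport budgets is standard in distributionally robust optimization \cite{blanchet,shafiee}. There the perturbation raises the loss, whereas here it lowers the loss and is compared with the Bayes risk. Moreau envelopes appear in generalization bounds for Gaussian linear models \cite{zhou}, and losses with truncated slopes have been used against label noise \cite{menon}. Our map $Q$ plays the role of Vovk's substitution function \cite{vovk} and of score clipping \cite{steinwart}. The benefit of predicting outside the model is well known for logistic regression \cite{foster}.

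\paragraph{Loss-dependent rates and robust estimation.}
Loss-dependent supervised rates are known for finite models \cite{audibert} and for smooth losses \cite{srebro}. Uniform median-of-means bounds are also known \cite{lecue,minsker}. Lemma~\ref{lem:mom} repeats the standard argument only to fix its constants. The limited independence of random polynomials, used in Theorem~\ref{thm:lower}, is classical \cite{joffe}. To our knowledge, the characterization of the best Rademacher bound by $\Psi$ and the resulting LAC rates are new.

\section{Conclusion}
The estimation error bound for LAC extends to every nonnegative loss through the gain modulus $\Psi$. Up to an absolute constant, this is the best bound that depends on $\fC_{n,m}$ alone. When the complexity is restricted at all sample sizes, we proved optimality for the losses of Theorems~\ref{thm:convex} and~\ref{thm:rates}, and we do not claim it for every loss. The method needs $\theta$ and an upper bound on the complexity. Its efficient implementation for general losses remains to be studied.

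\appendix

\section{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}
For $r'\ge0$ and $a\in[0,1]$, let
\[
V(r',a)=\sup\{\E G:\ \E T\le r',\ \E p_\ac=a\},
\]
so that $\Psi=V(\cdot,1-\theta)$. Taking all $z^y=z$, with $z$ nearly optimal for $p$, shows $V\ge0$. For any fixed $u\in\cZ$ we have $V\le\sup H\le\max_y\cL(u,y)<\infty$. The function $V$ is nondecreasing in $r'$, and mixing random configurations shows that it is concave.

Hence $V$ has a supergradient $(\rho,\beta)$ at the interior point $(r,1-\theta)$, and $\rho\ge0$. Set
\[
c_y=\Psi(r)-\rho r+\beta\big(\mathbf 1\{y=\ac\}-(1-\theta)\big).
\]
Every configuration satisfies $G\le V(T,p_\ac)\le\rho T+\sum_yp_yc_y$. Optimizing each $z^y$ separately gives
\begin{equation}\label{eq:feasible}
H(p)\le\sum_yp_y\big(\cL_\rho(z,y)+c_y\big)\qquad\text{for all }p\text{ and }z.
\end{equation}

Let $S=\operatorname{conv}\{(\cL(u,y))_y:u\in\cZ\}+[0,\infty)^K$ and $v=(\cL_\rho(z,y)+c_y)_y$. If $v$ were outside the closure of $S$, some nonzero $p$ would satisfy $\langle p,v\rangle<\inf_{s\in S}\langle p,s\rangle$. Since $S$ is closed upward, this forces $p\ge0$, and normalizing $p$ contradicts \eqref{eq:feasible}. So for each $z$ there is a finitely supported $Q_z$ with
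\[
\cL(Q_z,y)\le\cL_\rho(z,y)+c_y+\eta/2\qquad\text{for all }y.
\]

Take a dense sequence $z_1,z_2,\ldots$ in $\cZ$. Put $Q(z)=Q_{z_i}$ for the first $i$ with $\rho\|z-z_i\|\le\eta/2$. This map is Borel, and $\cL(Q(z),y)\le\cL_\rho(z,y)+c_y+\eta$. Since $\E_{\Pte}c_y=\Psi(r)-\rho r$,
\[
R(Q\circ f)\le R_\rho(f)+\Psi(r)-\rho r+\eta.
\]
Subtracting $\inf_\cF R\ge\inf_\cF R_\rho$ proves \eqref{eq:transfer}. In the convex case, replace $Q(z)$ by its mean and use Jensen's inequality.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We use symmetrization, scalar contraction and McDiarmid's inequality in their textbook forms \cite{mohri}. By \eqref{eq:transfer} it suffices to bound $\cE_\rho(\widehat f)$. If $\rho=0$ this is zero, so assume $\rho>0$. Fix $f_0\in\cF$ and write
\[
\Delta_f(x,y)=\cL_\rho(f(x),y)-\cL_\rho(f_0(x),y),\quad
g_f(x,y)=\Delta_f(x,y)-\Delta_f(x,\ac),\quad g'_f(x)=\Delta_f(x,\ac).
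\]
Finiteness of $\fC_m(\Pte)$, applied to the pair $\{f,f_0\}$, makes $\Delta_f$ and $g'_f$ integrable under $\Pte$. They are then integrable under $\Pkc\le\Pte/\theta$. Some $R_\rho(f)$ is finite, so all are. The class shift condition gives the identity of \cite{shu} in the form
\[
\bar R(f):=R_\rho(f)-R_\rho(f_0)=\theta\,\E_{\Pkc}g_f+\E_{\Pte}g'_f.
\]
By the Lipschitz property of $\cL_\rho$,
\begin{equation}\label{eq:classes}
\fR_N(\{g_f\};\Pkc)\le2\rho\,\fC_N(\Pkc),\qquad\fR_N(\{g'_f\};\Pte)\le\rho\,\fC_N(\Pte).
\end{equation}

\paragraph{Parts (a) and (c).}
Let $Z(f)=\bar R(f)-\widehat R_\rho(f)+\widehat R_\rho(f_0)$, which has mean zero. For fixed $f\in\cF$, the definition of $\widehat f$ gives
\[
R_\rho(\widehat f)-R_\rho(f)\le\Phi_f:=\sup_{f'\in\cF}Z(f')-Z(f).
\]
Symmetrization and \eqref{eq:classes} give $\E\Phi_f\le2\rho\,\fC_{n,m}\le2\rho r$. Thus $\E\,\cE_\rho(\widehat f)\le2\rho r$. Since $\cE_\rho(\widehat f)\ge0$, Markov's inequality gives $\cE_\rho(\widehat f)\le4\rho r$ with probability at least $1/2$. Both statements hold for any $\rho$, so (a) follows from \eqref{eq:transfer}.

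For (c), the terms involving $f_0$ cancel in $\Phi_f$, and $0\le\cL_\rho\le C_\cL$ on the range of $\cF$. Replacing a labeled example changes $\Phi_f$ by at most $4\theta C_\cL/n$. Replacing an unlabeled example changes it by at most $2C_\cL/m$. By McDiarmid's inequality, with probability at least $1-\delta$,
\[
\Phi_f\le2\rho r+C_\cL\sqrt{2\log(1/\delta)}\sqrt{4\theta^2/n+1/m}\le2\rho r+C_\cL\sqrt{2\log(1/\delta)}\,\eps .
\]
The same bound holds for $R_\rho(\widehat f)-R_\rho(f)$. Let $R_\rho(f)$ decrease to its infimum and apply \eqref{eq:transfer}.

\paragraph{Part (b).}
We need the following known type of bound \cite{lecue,minsker}.

\begin{lemma}\label{lem:mom}
Let $A,v>0$ and $0\in\cG$. Suppose $\E g^2\le v^2$ for all $g\in\cG$, and $\fR_{N'}(\cG;P)\le A/\sqrt{N'}$ for all $N'$. With probability at least $1-2e^{-B/8}$, the median-of-means estimates from $N$ examples and an odd number $B$ of blocks all have error at most $\tau=(91A+8v\sqrt B)/\sqrt N$.
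\end{lemma}
\begin{proof}
If $N<B$, the estimate is $0$ and $|\E g|\le v\le\tau$. Otherwise let $b=\lfloor N/B\rfloor$, so that $bB\ge N/2$. Let $U_l(g)$ be the average of $g$ on block $l$ minus $\E g$. Choose a $(2/\tau)$-Lipschitz function $\chi$ with $\mathbf 1\{t\ge\tau\}\le\chi(t)\le\mathbf 1\{t\ge\tau/2\}$.

Chebyshev's inequality gives $\E\chi(U_l(g))\le4v^2/(b\tau^2)\le1/8$. Symmetrizing the blocks, contracting $\chi$, and then symmetrizing the examples gives
\[
\E\sup_g\frac1B\sum_l\big(\chi(U_l(g))-\E\chi(U_l(g))\big)\le2\cdot\frac2\tau\cdot2\,\fR_{bB}(\cG;P)\le\frac{8\sqrt2}{91}\le\frac18 .
\]
By McDiarmid's inequality, $\sup_gB^{-1}\sum_l\chi(U_l(g))<1/2$ with probability at least $1-e^{-B/8}$. On this event the median of the $U_l(g)$ is below $\tau$ for every $g$. Apply the same argument to $-\cG$.
\end{proof}

We next show that \eqref{eq:A} supplies the second moments. Let $d$ be a coordinate of $f-f_0$. Under either distribution, \eqref{eq:A} gives $\E|\sum_{i\le N}\sigma_id(x_i)|\le2C_\cF\sqrt N$. Khintchine's inequality $\E|\sum_i\sigma_ia_i|\ge\|a\|/\sqrt2$ then gives
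\[
\E\Big(\frac1N\sum_id(x_i)^2\Big)^{1/2}\le2\sqrt2\,C_\cF.
\]
The law of large numbers and Fatou's lemma yield $\E d^2\le8C_\cF^2$. Hence $\E\|f(x)-f_0(x)\|^2\le8KC_\cF^2$.

By \eqref{eq:maurer} and \eqref{eq:classes}, Lemma~\ref{lem:mom} applies to $\{g'_f\}$ with $A=\sqrt2\rho KC_\cF$ and $v=\rho C_\cF\sqrt{8K}$. It applies to $\{g_f\}$ with twice these values. We have $4e^{-B/8}\le\delta$ and $B\le10\log(4/\delta)$. So with probability at least $1-\delta$, the training objective is uniformly within
\[
\rho C_\cF\Big(91\sqrt2K+8\sqrt{80K\log(4/\delta)}\Big)\eps\le\rho r_\delta/2
\]
of $\bar R$. On this event $\cE_\rho(\widehat f)\le\rho r_\delta$, and \eqref{eq:transfer} finishes the proof.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound put $D=N_1r$, and fix a random configuration that is feasible for $\Psi_D(r)$. Say it equals $(p_j,z_j,(z_j^y)_y)$ with probability $\pi_j$, for $j=1,\ldots,J$. Set $w_{jy}=\pi_jp_{j,y}$. We show that $\cM_{n,m}(84\kappa r)\ge\E G-\eta$ for every $\eta>0$.

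\paragraph{Construction.}
Choose an integer $I\ge0$ with $2^{-I}D\le r$. The \emph{level} $i(j,y)$ is the largest $i\in\{0,\ldots,I\}$ with $\|z_j^y-z_j\|\le2^{-i}D$. Let $W_i$ be the total weight $w_{jy}$ at level $i$, and put $s_i=\lceil2N_1W_i\rceil+i+5$. Since $2^{-i(j,y)}D\le2\|z_j^y-z_j\|+r$, we have $\sum_i2^{-i}DW_i\le3r$. Therefore
\begin{equation}\label{eq:budget}
\sum_i2^{-i}Ds_i\le6N_1r+D\sum_{i\ge0}2^{-i}(i+6)=20N_1r.
\end{equation}

Let $q$ be a large prime and identify $\cY$ with a subset of the field $\mathbb F_q$. Below, $q\to\infty$ with everything above fixed, and all error terms are uniform over learners. Let $\cX=\{1,\ldots,J\}\times\mathbb F_q^2$. For a tuple $g=(g_0,\ldots,g_I)$ of polynomials with $\deg g_i<s_i$, define
\[
\beta_g(j,a,y)=g_{i(j,y)}(a)+y.
\]
The instance $P^g$ draws $(j,y)$ from $w$, independently draws a uniform $a\in\mathbb F_q$, and sets $x=(j,a,\beta_g(j,a,y))$. The label $\ac$ has probability $1-\theta$, as required. Write $R^g$ for the risk under $P^g$.

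Define $f_g(j,a,b)=z_j^y$ for the first label $y$ with $b=\beta_g(j,a,y)$, and $f_g(j,a,b)=z_j$ if there is no such label. The model consists of all the $f_g$.

Draw $g$ uniformly and then draw the $n+m$ training examples. Write them as $x_l=(j_l,a_l,b_l)$, with labels $y_l$ that may be hidden. The triples $(j_l,y_l,a_l)$ are independent of $g$. The number $X_i$ of examples at level $i$ is a sum of independent Bernoulli variables, with $\E X_i\le N_1W_i$. Hence $\E2^{X_i-s_i}\le e^{N_1W_i}2^{-s_i}\le2^{-i-5}$, which gives
\begin{equation}\label{eq:counts}
\Pr(X_i\le s_i-2\text{ for all }i)\ge\frac78,\qquad\E\sum_i(X_i-s_i)_+\le\frac1{16}.
\end{equation}
By interpolation, the values of $g_i$ at any $s_i$ or fewer distinct points are independent and uniform.

\paragraph{The complexity is small.}
Let $\Gamma=\max_{g'}\sum_{l=1}^{n+m}\|f_{g'}(x_l)-z_{j_l}\|$. Subtracting $\phi(z_{j_l},y_l)$ from the terms of a Rademacher sum does not change the expected supremum. So the complexity under $P^g$ satisfies
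\[
\fC_{n,m}\le(2\theta/n+1/m)\,\E[\Gamma\mid g].
\]

Call the first $\min(X_i,s_i)$ examples at each level $i$ \emph{retained}. All the $a_l$ are distinct with probability $1-O(1/q)$. Conditionally on triples $(j_l,y_l,a_l)$ with distinct $a_l$, the $b_l$ of all retained examples are independent and uniform.

Fix $i$, any $s_i+1$ retained examples of any levels, and any labels $y'_l$ for them. The points $(a_l,b_l-y_l')$ lie on the graph of a polynomial of degree less than $s_i$ with probability $1/q$. The number of these choices is bounded independently of $q$. Thus, with probability $1-O(1/q)$, for every $g'$ and $i$, at most $s_i$ retained examples satisfy $b_l\in g'_i(a_l)+\cY$.

If $f_{g'}$ selects a label of level $i$ at $x_l$, then $b_l\in g'_i(a_l)+\cY$ and $\|f_{g'}(x_l)-z_{j_l}\|\le2^{-i}D$. On the event just described, \eqref{eq:budget} therefore gives
\[
\Gamma\le20N_1r+D\sum_i(X_i-s_i)_+.
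\]
Always $\Gamma\le(n+m)D$. By \eqref{eq:counts}, $\E\Gamma\le21N_1r$ for large $q$. Since $(2\theta/n+1/m)N_1=\kappa$, Markov's inequality shows that $\fC_{n,m}\le84\kappa r$ with probability at least $3/4$ over $g$.

\paragraph{The model achieves the gain.}
For fixed $j,a$ and $y\ne y'$, the event $\beta_g(j,a,y)=\beta_g(j,a,y')$ has probability at most $1/q$. Without such a collision, $f_g$ outputs $z_j^y$ on a test example with label $y$. The model takes finitely many scores, which do not depend on $q$. Hence
\[
\E\Big|R^g(f_g)-\sum_{j,y}w_{jy}\cL(z_j^y,y)\Big|=O(1/q).
\]

\paragraph{No learner achieves the gain.}
Condition on all training examples, their labels and the learner's randomness. This fixes $\widehat h$. Suppose $X_i\le s_i-2$ for all $i$. The $g_i$ are then independent, and each is uniform subject to at most $s_i-2$ interpolation constraints. So, over the $a$ that do not occur in the sample, the vectors $(g_i(a))_i$ are uniform and pairwise independent.

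Choose $\bar L$ with $p_{j,y}\bar L\ge H(p_j)$ whenever $p_{j,y}>0$, and put $\ell(x,y)=\min\{\cL(\widehat h(x),y),\bar L\}$. Then
\[
\sum_yp_{j,y}\ell(x,y)\ge H(p_j)\qquad\text{for all }x,j.
\]
Indeed, if a term of positive weight is truncated, that term alone suffices. Otherwise the inequality follows from the definition of $H$.

For each unseen $a$, define
\[
V_a=\sum_{j,y}w_{jy}\,\ell\big((j,a,\beta_g(j,a,y)),y\big).
\]
These variables are pairwise independent and lie in $[0,\bar L]$. Each $\beta_g(j,a,y)$ is uniform, so
\[
\E V_a=\sum_j\pi_j\frac1q\sum_{b\in\mathbb F_q}\sum_yp_{j,y}\,\ell((j,a,b),y)\ge\sum_j\pi_jH(p_j).
\]
Now $R^g(\widehat h)\ge q^{-1}\sum_{a\text{ unseen}}V_a$. The right side has variance at most $\bar L^2/q$, and at least $q-n-m$ values of $a$ are unseen. By Chebyshev's inequality, $R^g(\widehat h)>\sum_j\pi_jH(p_j)-\eta/2$ with conditional probability $1-o(1)$.

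\paragraph{Combining the estimates.}
With probability at least $1-\frac14-\frac18-o(1)>\frac12$, the instance has $\fC_{n,m}\le84\kappa r$ and
\[
\cE(\widehat h)\ge R^g(\widehat h)-R^g(f_g)>\E G-\eta .
\]
So each learner has this error with probability greater than $1/2$ on some admissible $P^g$. This proves the lower bound.

For \eqref{eq:char}, take $m=\lceil n/\theta\rceil$ and $n\to\infty$. Then $\kappa\to6$, so eventually $\cM_{n,m}(r)\ge\Psi_{N_1r/505}(r/505)$. The right side tends to $\Psi(r/505)\ge\Psi(r)/505$.\qed

\section{Proofs of Propositions \ref{prop:values} and \ref{prop:proper}}\label{app:props}
\paragraph{Proposition \ref{prop:values}.}
(a) We have $G\le\sum_yp_y(\cL(z,y)-\cL(z^y,y))\le\omega(T)$ by Jensen's inequality. A second application gives $\E G\le\omega(r)$.

(b) Since $A(u)-\langle p,u\rangle\ge H(p)$, we have $\cL(u,y)\ge H(p)+\langle p-e_y,u\rangle$. Also $\sum_yp_y(p-e_y)=0$. Therefore
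\[
G\le-\sum_yp_y\langle p-e_y,z^y-z\rangle\le\sqrt2\,T.
\]

(c) Fix a probability vector $p^0$. The function $(v^y)_{y:p^0_y>0}\mapsto\inf_z\sum_yp_y^0\cL(z+v^y,y)$ is finite and convex, so it has a subgradient at $0$. Thus some finite $\rho(p^0)\ge0$ satisfies
\[
\sum_yp_y^0\cL(z^y,y)\ge H(p^0)-\rho(p^0)\sum_yp_y^0\|z^y-z\|\qquad\text{for all }z,(z^y)_y.
\]
Fix $\tau\in(0,1)$. As an infimum of linear functions, $H$ is upper semicontinuous. So all $p$ near $p^0$ satisfy $H(p)\le H(p^0)+\tau$ and $p\ge(1-\tau)p^0$ coordinatewise. For configurations with such a $p$,
\[
G\le\tau(1+\sup H)+\rho(p^0)T.
\]
Finitely many of these neighborhoods cover the simplex. Hence $\limsup_{r\to0}\Psi(r)\le\tau(1+\sup H)$, and $\tau$ is arbitrary.\qed

\paragraph{Proposition \ref{prop:proper}.}
Let $\cX=\{-1,0,1\}$ and let $b$ be large. For $s\in\{\pm1\}$, put $f_s(0)=0$, and $f_s(x)=(sx-b)e_\ac$ for $x\ne0$. The two functions differ in one coordinate by at most $2$, so \eqref{eq:A} holds with $C_\cF=1$.

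The instance $P^s$ has mass $e^{-b}$ at $(s,\ac)$, mass $1-\theta-e^{-b}$ at $(0,\ac)$, and mass $\theta$ at $(0,1)$. Its risk is
\[
R^s(f_{s'})=k(1-e^{-b})+ke^{-ss'}\le4k .
\]
The wrong member thus has estimation error $k(e-e^{-1})$. Under either instance, with probability $(1-e^{-b})^m$ all observed features are $0$, and the observed data are then identical. So on one instance the learner chooses wrongly with probability at least $(1-e^{-b})^m/2$. Since $e-e^{-1}>2$, the claim holds for large $b$.\qed

\section{Proofs of Theorems \ref{thm:convex} and \ref{thm:rates}}\label{app:rates}
Let $N_0=\min(m,n/\theta)$, so that $\eps\le3/\sqrt{N_0}$. The lower bounds use a feature of LAC: when augmented mass $t$ overlaps the known classes, moving it changes the observed distributions by only $O(t^2)$ in $\chi^2$ divergence.

\begin{lemma}\label{lem:hidden}
Let $p$ be a probability vector and $t=p_\ac$. Put $w=te_\ac$ if $m\le n/\theta$, and $w=t(e_\ac-p)$ otherwise. Let $s\ge1$ be an integer and $M=\lceil4s\exp(\lambda t^2N_0)\rceil$. If $u_+,u_-\in\cZ$ satisfy $\|u_+-u_-\|^2\log M\le2C^2$, then
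\begin{equation}\label{eq:hidden}
\Mall(C)\ge\lambda\Big[(1-s^{-1/2})H(p)-\frac12\sum_{\pm}\sum_y(p_y\pm w_y)\cL(u_\pm,y)\Big].
\end{equation}
\end{lemma}
\begin{proof}
In both cases $|w_y|\le p_y$ for all $y$. Let $\cX=\{\pm1\}^M\cup\{\ast\}$. For $1\le j\le M$, define the instance $P^j$ on the cube by
\[
P^j(x,y)=\lambda2^{-M}(p_y+x_jw_y).
\]
At $\ast$, put mass $\theta-\lambda(1-t)$ on label $1$ and mass $1-\theta-\lambda t$ on $\ac$. These masses are nonnegative, and $\ac$ has total probability $1-\theta$. Define $P^0$ in the same way with $w$ replaced by $0$.

Let $H_0$ be the infimum of the contribution of $\ast$ to the risk. Set $f_j(x)=u_\pm$ when $x_j=\pm1$. At $\ast$, give all $f_j$ a common score whose contribution is at most $H_0+\eta$. Then
\begin{equation}\label{eq:comp}
R^j(f_j)\le H_0+\eta+\frac\lambda2\sum_\pm\sum_y(p_y\pm w_y)\cL(u_\pm,y).
\end{equation}
Massart's finite class lemma \cite{mohri} gives, for every $N$ and every distribution $P$,
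\[
\fC_N(P)\le\tfrac12\|u_+-u_-\|\sqrt{2\log M/N}\le C/\sqrt N .
\]

For a predictor $h$, let $S(h)=\{j:R^j(h)<H_0+\lambda(1-s^{-1/2})H(p)\}$. We claim $|S(h)|<s$. Take any $s$ indices and let $\bar x$ be the average of the corresponding coordinates of a uniform $x$. Then $\E|\bar x|\le s^{-1/2}$ and $p+\bar xw\ge(1-|\bar x|)p$. So the average of these $s$ risks is at least $H_0+\lambda(1-s^{-1/2})H(p)$, which proves the claim.

Let $\Lambda_j$ be the likelihood ratio of the observed data under $P^j$ against $P^0$. If $m\le n/\theta$, only the unlabeled distribution changes, with ratio $1+tx_j$ on the cube, and $\E_0\Lambda_j^2=(1+\lambda t^2)^m$. Otherwise only the labeled distribution changes, with ratio $1-tx_j$ on the cube, and $\E_0\Lambda_j^2\le(1+\lambda t^2/\theta)^n$. In both cases $\E_0\Lambda_j^2\le e^{\lambda t^2N_0}$. By the Cauchy--Schwarz inequality,
\[
\frac1M\sum_j\Pr\nolimits_j\big(j\in S(\widehat h)\big)=\E_0\frac1M\sum_j\Lambda_j\mathbf 1\{j\in S(\widehat h)\}\le\sqrt{e^{\lambda t^2N_0}(s-1)/M}<\frac12 .
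\]
So for some $j$, the event $j\notin S(\widehat h)$ has probability greater than $1/2$ under $P^j$. Compare with \eqref{eq:comp} and let $\eta\to0$.
\end{proof}

\paragraph{Theorem \ref{thm:convex}.}
Let $p$ have positive entries, let $u$ attain $H(p)$, and put $g_y=\nabla\cL(u,y)$. Then $\sum_yp_yg_y=0$. For the upper bound we may assume $\rho^\star<\infty$. Convexity gives
\[
G\le-\sum_yp_y\langle g_y,z^y-u\rangle=-\sum_yp_y\langle g_y,z^y-z\rangle\le\rho^\star T.
\]
If $p$ has zero entries, apply this to $p'=(1-\tau)p+\tau\mathbf 1/K$, use $H(p')\ge(1-\tau)H(p)$, and let $\tau\to0$. Hence $\Psi(r)\le\rho^\star r$, and \eqref{eq:allupper} gives the upper bound.

By symmetry, $\rho^\star$ is the supremum of $\|g_\ac\|$ over the pairs $(p,u)$ above. Fix a pair with $g_\ac\ne0$. Apply Lemma~\ref{lem:hidden} with
\[
s=\lceil N_0^2\rceil,\qquad\gamma=C/\sqrt{2\log M},\qquad u_\pm=u\mp\gamma g_\ac/\|g_\ac\|.
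\]
As $N_0\to\infty$, we have $\log M\sim\lambda t^2N_0$ and $s^{-1/2}=o(\gamma)$. Both choices of $w$ satisfy $\sum_yw_yg_y=tg_\ac$. By differentiability, the bracket in \eqref{eq:hidden} equals $\gamma t\|g_\ac\|+o(\gamma)$. Thus
\[
\Mall(C)\ge(1-o(1))\,C\|g_\ac\|\sqrt{\frac{\lambda}{2N_0}}\ge(1-o(1))\frac{\sqrt\lambda}{3\sqrt2}\,C\|g_\ac\|\,\eps .
\]
Take the lower limit and then the supremum over $(p,u)$.\qed

\paragraph{Theorem \ref{thm:rates}(a).}
Here $H$ is the Shannon entropy. Use $\log v\le2(\sqrt v-1)$, the bound $z^y_y\le z_y+\|z^y-z\|$, and $\sum_y\sqrt{p_yz_y}\le1$. These give
\[
G=\sum_{y:p_y>0}p_y\log\frac{z^y_y}{p_y}\le2\sum_y\sqrt{p_yz_y^y}-2\le2\sum_y\sqrt{p_y\|z^y-z\|}\le2\sqrt{KT}.
\]
So $\Psi(r)\le2\sqrt{Kr}$, and \eqref{eq:allupper} gives the upper bound.

For the lower bound, let $p(v)$ have mass $v$ on $\ac$ and mass $(1-v)/k$ on each known label. Apply Lemma~\ref{lem:hidden} with
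\[
t=\sqrt C\,N_0^{-1/4},\qquad p=p(t),\qquad u_\pm=p(t\pm t/2),\qquad s=\lceil N_0\rceil.
\]
Since $\lambda\le1/2$, for large $N_0$ we have $\|u_+-u_-\|^2\log M\le(2+o(1))\lambda t^4N_0\le2C^2$. The bracket in \eqref{eq:hidden} is
\[
\frac12\sum_\pm\sum_y(p_y\pm w_y)\log\frac{u_{\pm,y}}{p_y}-s^{-1/2}H(p).
\]
The label $\ac$ contributes $t\log(3/2)+O(t^2)$. For each sign, the known labels have total weight $1+O(t)$ and log ratio $\mp t/2+O(t^2)$, so together they contribute $O(t^2)$. The last term is also $O(t^2)$. The lower bound is therefore of order $N_0^{-1/4}\ge(\eps/3)^{1/2}$.\qed

\paragraph{Theorem \ref{thm:rates}(b).}
Let $\mu(z)$ be the softmax of $z$, so that $\cL(z,y)+1=\mu_y(z)^{-a}$. Put $\alpha=1/(1+a)$. H\"older's inequality gives $H(p)+1=(\sum_yp_y^\alpha)^{1/\alpha}\le K^a$.

For $0<\tau<1/K$, the function $\ell(z,y)=\max\{\mu_y(z),\tau\}^{-a}$ is at most $\cL(z,y)+1$. It is $\sqrt2a\tau^{-a}$-Lipschitz, because $\log\mu_y$ is $\sqrt2$-Lipschitz. Bound $H(p)$ using a score whose softmax is $(1-K\tau)\mu(z)+\tau\mathbf 1$. This gives
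\[
(1-K\tau)^a(H(p)+1)\le\sum_yp_y\ell(z,y)\le1+\sum_yp_y\cL(z^y,y)+\sqrt2a\tau^{-a}T.
\]
Hence $G\le K^a\big(1-(1-K\tau)^a\big)+\sqrt2a\tau^{-a}T$. Taking $\tau=r^\alpha$ shows $\Psi(r)=O(r^\alpha)$ as $r\to0$, which gives the upper bound.

For the lower bound, take $t=N_0^{-1/2}$ and $p=(1-t)e_1+te_\ac$. Fix $s$, so that $M=\lceil4se^\lambda\rceil$ and $\gamma=C/\sqrt{2\log M}$ do not depend on $N_0$. Let $u_1=0$ and $u_\ac=\alpha\log t$, and set the other coordinates of $u$ to $\log t$. Put $u_\pm=u\pm\gamma e_\ac$. As $t\to0$,
\[
H(p)\sim(1+a)t^\alpha,\qquad\cL(u_\pm,1)\sim ae^{\pm\gamma}t^\alpha,\qquad t\,\cL(u_\pm,\ac)\sim e^{\mp a\gamma}t^\alpha .
\]
The bracket in \eqref{eq:hidden} is therefore $(c_s+o(1))t^\alpha$, where
\[
c_s=(1-s^{-1/2})(1+a)-a\cosh\gamma-e^{-a\gamma}=a\gamma+O(\gamma^2)-(1+a)s^{-1/2}.
\]
Since $\gamma\asymp(\log s)^{-1/2}$ as $s\to\infty$, a large fixed $s$ has $c_s>0$. The lower bound is then of order $N_0^{-\alpha/2}\ge(\eps/3)^\alpha$.\qed

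\end{document}
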